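# The Price of Dynamic Range in Noisy Compressed Sensing With Joint Sparsity Model–2

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider $S$ jointly $K$ sparse vectors of length $N$, each sampled in noise by its own $M\times N$ Gaussian matrix, as in joint sparsity model–2 (JSM-2). The nonzero entries are arbitrary, subject to a dynamic range $R$. For $K\le N^{1-\delta}$, we determine the minimax number of measurement vectors for support set reconstruction up to constant factors, for every $M$, every $R\ge2$ and every noise level. As $M$ descends from $K+1$ to $K-5$, the dependence on $R$ passes through seven laws: $1$, $\log^2R$, $R$, $R^2$, $R^3$, $R^4/\log R$ and $R^4$. A polynomial time decoder attains the optimal order for all $M\le K$. At $M=K$, we obtain the sharp threshold $S\sim4\pi^{-4}\log^2(R/\sqrt K)\log N$ for large $R/\sqrt K$.

*Index Terms*—compressed sensing, dynamic range, joint sparsity model–2, minimax sample complexity, support set reconstruction.

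## I. INTRODUCTION

Compressed sensing (CS) [1] acquires a $K$ sparse vector $\mathbf x\in\mathbb R^N$ through $M$ noisy linear measurements

$$\mathbf y=\mathbf F\mathbf x+\mathbf n. \tag{1}$$

This is the *single measurement vector model* (SMV). The central task is to find the support set of $\mathbf x$, after which (1) is an ordinary regression.

### A. Information-theoretic Works for CS with SMV

Wainwright [2], Akçakaya and Tarokh [3], and Rahnama Rad [4] gave conditions on $M$ for exhaustive search decoders. Fletcher *et al.* [5] compared such decoders with correlation detection, whose performance suffers when the nonzero magnitudes are uneven. Ndaoud and Tsybakov [6] analyzed a polynomial time decoder. The sufficient conditions of these works all require $M>K$.

### B. Information-theoretic Works for CS with MMV and JSM-2

Now let $S$ vectors share a support set. In the *multiple measurement vectors model* (MMV) they also share a sensing matrix. Tang and Nehorai [7] and Jin and Rao [8] studied its limits. In *JSM-2*, each vector has its own matrix. Baron *et al.* [9] introduced this model, together with the greedy decoder DCS-SOMP. Heckel and Bölcskei [10] gave recovery guarantees for it with random signals.

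Park, Yu and Lee [11] analyzed noisy JSM-2 assuming only a lower bound on the nonzero magnitudes. They proved that $M=K+1$ suffices for an exhaustive search decoder, with $S$ of order $K\log(N/K)$ at a fixed noise level. They called $M=K+1$ the fundamental limit.

Ramesh, Murthy and Tyagi [12], [13] studied $M<K$. For magnitudes with dynamic range $R$ and $2\log N\lesssim M\le K$, they showed that order $R^4(K/M)^2\log N$ vectors suffice without noise. They stated a matching lower bound for $M<K/2$ and left the range where $K/M$ is close to one open [13, Sec. 4].

### C. Motivation of This Paper

These results leave a gap at the point of most interest. With $K+1$ measurements, [11] pays nothing for the dynamic range. With $K$ measurements, [13] pays $R^4$. Yet $M=K$ is the least number that determines the signal values once the support set is known. We therefore ask in what sense $K+1$ is fundamental, and what it costs to go below it. A full answer requires the least $S$ as a function of all the system parameters.

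### D. Contributions of This Paper

Let $S^*$ be the minimax number of measurement vectors. First, Theorems 1 and 3 show that, for $K\le N^{1-\delta}$,

$$S^*\asymp1+(\Theta+\Psi)\log N, \tag{2}$$

where $\Theta$ and $\Psi$ are explicit in (5) and (6), and the constants depend only on $\delta$. For example, let the minimum signal to noise ratio be one and let $b:=R/\sqrt K\ge2$. Then (2) reads as follows.

| $M$ | $K+1$ | $K$ | $K-1$ | $K-2$ | $K-3$ | $K-4$ | $\le K-5$ |
|---|---|---|---|---|---|---|---|
| order of $S^*/\log N$ | $1$ | $\log^2b$ | $b$ | $b^2$ | $b^3$ | $b^4/\log b$ | $R^4(K-M)^2/M^2$ |

Thus $K+1$ is exactly the least $M$ at which $S^*$ stays bounded in $R$.

Second, a polynomial time pursuit attains (2) whenever $\Theta+\Psi$ is bounded below. This includes every $M\le K$ and the whole table.

Third, Theorems 2 and 4 give the sharp threshold at $M=K$,

$$S_0:=\frac4{\pi^4}\log^2b\,\log N, \tag{3}$$

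which is also attained in polynomial time.

## II. NOTATIONS, SYSTEM MODEL AND A WEIGHTED PURSUIT DECODER

### A. Notations

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The $j$th column of $\mathbf F$ is $\mathbf f_j$, and $\mathbf F_{\mathcal A}$ consists of the columns indexed by $\mathcal A$. The projection onto the orthogonal complement of their span is $\mathbf Q(\mathbf F_{\mathcal A})$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. We write $x_+=\max(x,0)$, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, and $\mathbb I$ for mutual information. Running times count real arithmetic operations, elementary functions and eigendecompositions, and are polynomial in $N$, $M$, $S$ and $\log R$.

### B. System Model – JSM-2

We observe the matrices $\mathbf F^s\in\mathbb R^{M\times N}$ and

$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf n^s,\qquad s=1,\dots,S. \tag{4}$$

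Matrix entries are $\mathcal N(0,1)$, noise entries are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The signals are *admissible* if they have a common support set $\mathcal I$ of size $K$ and

$$1\le|x^s(j)|\le R\qquad\text{for all }j\in\mathcal I\text{ and all }s.$$

The minimum signal to noise ratio is thus $\sigma^{-2}$. We assume $R\ge2$ and $N\ge\max(2K,8)$.

A decoder knows $K$, $R$ and $\sigma$, and may be randomized. Its failure probability $p_{err}$ is the supremum of $\mathbb P\{\hat{\mathcal I}\ne\mathcal I\}$ over admissible signals. We let $S^*$ be the least $S\ge1$ for which some decoder has $p_{err}\le1/4$.

Put $d:=K-M$, $b:=R/\sqrt K$, $\bar\sigma:=\max(1,\sigma)$, and

$$\Theta:=\frac K{K+(M-K)_+\log(1+K/\sigma^2)},\qquad \Gamma:=\frac{\sigma^2}M+b\sigma+\frac{R^2d_+}M. \tag{5}$$

We call $0\le d\le4$ with $b>\bar\sigma$ the *edge regime*, and define

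$$\Psi:=\begin{cases}\min\{\Gamma,\ \sigma^2/(M-K)\}^2,&d\le-1,\\ \Gamma^2,&d\ge0,\text{ outside the edge regime},\\ \bar\sigma^4+\log^2b,&\text{edge regime},\ d=0,\\ \bar\sigma^{4-d}b^d,&\text{edge regime},\ d=1,2,3,\\ b^4/\log(eb/\bar\sigma),&\text{edge regime},\ d=4.\end{cases} \tag{6}$$

In the edge regime, $\Psi\ge\bar\sigma^4$.

### C. Weighted Pursuit Decoder Analysis for Noisy JSM-2

Like DCS-SOMP [9], the decoder adds one index at a time. We say it is at *level* $\ell$ when its current set $\mathcal A$ has size $k=K-\ell$. A *rule* for this level maps $(\mathbf F_{\mathcal A},\mathbf y)$ to a weight $w\in[-1/4,1/4]$ and a unit vector $\mathbf u\in\mathbb R^M$. It may use private randomness, drawn independently for each $(s,\ell)$.

***Definition 1***: The *weighted pursuit* starts from $\mathcal A=\emptyset$. For $\ell=K,\dots,1$, it applies the rule of level $\ell$ to each $(\mathbf F^s_{\mathcal A},\mathbf y^s)$. It then adds the smallest index $j\notin\mathcal A$ that maximizes

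$$T_j(\mathcal A):=\sum_{s=1}^S\Big[w^s\big(\langle\mathbf f_j^s,\mathbf u^s\rangle^2-1\big)-2(w^s)^2\Big].$$

For a fixed $\mathcal A\subset\mathcal I$, a single measurement vector can be written as

$$\mathbf y=\mathbf F_{\mathcal A}\mathbf x_{\mathcal A}+a\mathbf g+\mathbf n,\qquad a:=\|\mathbf x_{\mathcal I\setminus\mathcal A}\|\ge\sqrt\ell, \tag{7}$$

where $\mathbf g$ is standard Gaussian and independent of $(\mathbf F_{\mathcal A},\mathbf n)$. Put $G:=\langle\mathbf g,\mathbf u\rangle$. A rule has *gain* $\gamma$ if, for every admissible $\mathbf x$,

$$\mathcal M:=\mathbb E\exp\big(-w(G^2-1)+4\ell w^2\big)\le e^{-\gamma\ell}. \tag{8}$$

***Lemma 1***: Suppose that the rules of levels $K,\dots,\ell_0$ have gain $\gamma$. Then the probability of selecting an index outside $\mathcal I$ at any of these levels is at most $2N^2e^{-S\gamma/2}$.

***Lemma 2***: Every level has a polynomial time rule with gain $c/(1+\Psi)$. If $M=K$, every level $\ell\ge2$ has such a rule with gain $c/\bar\sigma^4$.

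The sharp threshold needs a finer score for the last index.

***Lemma 3***: Let $M=K$, $b\to\infty$ and $\sigma^2=o(\log b)$. Fix $\eta>0$, and let $\mathcal A\subset\mathcal I$ have size $K-1$. There is a randomized polynomial time score $\Lambda_j=\Lambda(\mathbf f_j,\mathbf F_{\mathcal A},\mathbf y)$ with the following properties, for large $b$ and uniformly over admissible signals. For $j\notin\mathcal I$, $\mathbb Ee^{\Lambda_j}\le1$. For $j\in\mathcal I\setminus\mathcal A$,

$$\mathbb E\Lambda_j\ge\frac{\pi^4/4-3\eta}{\log^2b},\qquad\mathbb E\Lambda_j^2=O\Big(\frac1{\log^2b}\Big).$$

Lemmas 1–3 are proved in Appendix A.

## III. MAIN RESULTS

### A. Sufficient Conditions on S

***Theorem 1***: For $\varepsilon\in(0,1)$, the weighted pursuit has $p_{err}\le\varepsilon$ if

$$S\ge C(1+\Psi)\log(N/\varepsilon). \tag{9}$$

Moreover, $S^*\le C\big(1+(\Theta+\Psi)\log N\big)$.

***Proof***: Lemmas 1 and 2 give (9), which implies the second claim when $\Theta>1/8$.

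Let $\Theta\le1/8$, so that $M>K$. We use the least squares decoder, as in [2], [4]. It minimizes $\sum_s\|\mathbf Q(\mathbf F^s_{\mathcal J})\mathbf y^s\|^2$ over sets $\mathcal J$ of size $K$. Fix $\mathcal J$ with $|\mathcal I\setminus\mathcal J|=\ell\ge1$. Put $\mathcal A=\mathcal I\cap\mathcal J$, $\mathbf Q=\mathbf Q(\mathbf F_{\mathcal J})$ and $\mathbf P=\mathbf Q(\mathbf F_{\mathcal A})-\mathbf Q$. By (7),

$$X:=\|\mathbf Q\mathbf y\|^2-\|\mathbf Q(\mathbf F_{\mathcal I})\mathbf y\|^2\ge\|\mathbf Q(a\mathbf g+\mathbf n)\|^2-\|\mathbf Q\mathbf n\|^2-\|\mathbf P\mathbf n\|^2.$$

The projections $\mathbf P$ and $\mathbf Q$ are mutually orthogonal, have ranks $\ell$ and $M-K$, and are independent of $(\mathbf g,\mathbf n)$. Gaussian integration and concavity of the logarithm give

$$\mathbb Ee^{-X/(4\sigma^2)}\le2^{\ell/2}\Big(1+\frac\ell{4\sigma^2}\Big)^{-\frac{M-K}2}\le2^{\ell/2}e^{-\ell(1/\Theta-1)/8}\le e^{-\ell/(16\Theta)}.$$

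Hence $p_{err}\le\sum_{\ell\ge1}N^{2\ell}e^{-S\ell/(16\Theta)}$. This is at most $1/4$ when $S\ge16\Theta\log(5N^2)$. ∎

***Theorem 2***: Let $M=K$, $N\to\infty$, $b\to\infty$ and $\sigma^2=o(\log b)$, where $K$ may vary with $N$. If $S\ge(1+\delta)S_0$ for a fixed $\delta>0$, then a polynomial time decoder has $p_{err}\to0$.

***Proof***: Run levels $K,\dots,2$ of the pursuit on $S_1=\lceil C\bar\sigma^4\log N\rceil=o(S_0)$ vectors. By Lemmas 1 and 2, the resulting set $\mathcal A$ lies in $\mathcal I$ with probability $1-o(1)$. Condition on such an $\mathcal A$. On $\lfloor(1+\delta)S_0\rfloor-S_1$ other vectors, select the index $j\notin\mathcal A$ maximizing $\sum_s\Lambda_j^s$.

By Lemma 3 and Markov's inequality, some incorrect index scores above $(1+\delta/3)\log N$ with probability at most $N^{-\delta/3}$. For small enough $\eta$, the score of the correct index has mean at least $(1+2\delta/3)\log N$ and variance $O(\log N)$. Chebyshev's inequality finishes the proof. ∎

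### B. Discussions on Sufficient Conditions

The following interpretation of (6) is not used in the proofs. Suppose that $K-1$ strong indices are known and one weak index remains.

If $M\ge K+1$, at least two dimensions are free of interference. The *direction* of the residual then carries information, whatever the amplitudes are.

If $M=K$, one free dimension remains, so only the *magnitude* of the residual is informative. Its logarithm is shifted by an unknown log-amplitude, which ranges over an interval of effective length $\log b$. This produces the factor $\log^2b$.

If $M=K-d$ with $d\ge1$, no dimension is free. However, about a fraction $b^{-d}$ of the matrices have a singular value small enough to nearly free one. A typical matrix supplies information of order $b^{-4}$. The rare matrices therefore dominate for $d\le3$, the typical ones dominate for $d\ge5$, and all scales contribute equally for $d=4$.

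### C. Necessary Conditions on S

Let $\mathcal A=\{1,\dots,K-1\}$ and $\mathcal I=\mathcal A\cup\{j\}$, with $j$ uniform on the remaining indices. Draw the signal values independently for each $s$ from a prior on admissible values. Define

$$\iota:=\mathbb I(\mathbf f;\mathbf y\mid\mathbf F_{\mathcal A}),\qquad\mathbf f:=\mathbf f_j.$$

The pairs $(\mathbf F^s,\mathbf y^s)$ are independent given $j$. Also, $\mathbb I(j;\mathbf F,\mathbf y)\le\mathbb I(j,\mathbf F_{\mathcal A^c};\mathbf y\mid\mathbf F_{\mathcal A})=\iota$. Fano's inequality therefore gives, for every decoder,

$$p_{err}\ge1-\frac{S\iota+\log2}{\log(N-K+1)}. \tag{10}$$

***Lemma 4***: There is an absolute constant $C_0$ such that, if $\Psi\ge C_0$, some prior has $\iota\le C/\Psi$.

***Lemma 5***: If $M=K$, some prior has $\iota\le(\pi^4/4+o(1))/\log^2b$ as $b\to\infty$, uniformly in $K$ and $\sigma$.

Lemmas 4 and 5 are proved in Appendix B.

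***Theorem 3***: We always have $S^*\ge c\,\Theta\log(N/K)$. If $\Psi\ge C_0$, then $S^*\ge c\,\Psi\log N$.

***Proof***: The second claim follows from (10) and Lemma 4.

For the first, take $\mathcal I$ uniform and all nonzero values independent and uniform on $[1,2]$. As above, each vector supplies at most $\mathbb I(\mathbf F_{\mathcal I};\mathbf y)$ nats about $\mathcal I$. This quantity can only increase if we append rows until $M\ge K$ and remove the noise from the first $K$ rows. Let $\mathbf F_0$ be those $K$ rows of $\mathbf F_{\mathcal I}$. The differential entropies then satisfy

$$h(\mathbf y)\le\tfrac K2\log(8\pi eK)+\tfrac{M-K}2\log\big(2\pi e(4K+\sigma^2)\big),$$

$$h(\mathbf y\mid\mathbf F_{\mathcal I})=\mathbb E\log|\det\mathbf F_0|+\tfrac{M-K}2\log(2\pi e\sigma^2).$$

Since $\mathbb E\log|\det\mathbf F_0|=\frac12\sum_{i\le K}\mathbb E\log\chi_i^2\ge\frac K2\log K-CK$, the information is at most $CK/\Theta$. Apply Fano's inequality with $\binom NK\ge\max\{8,(N/K)^K\}$. ∎

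***Corollary 1***: If $K\le N^{1-\delta}$, then

$$c\delta\big(1+(\Theta+\Psi)\log N\big)\le S^*\le C\big(1+(\Theta+\Psi)\log N\big).$$

If $\Psi\ge C_0$, then $S^*\asymp\Psi\log N$ with absolute constants, for all $K\le N/2$.

***Proof***: By Theorems 1 and 3, it suffices to show that $\Psi\le C_0$ implies $\Psi\le C\Theta$. For $M\le K$ we have $\Theta=1$. For $M>K$, put $x=\sigma^2/(M-K)$. Then $\Psi\le\min(C_0,x^2)$ and $\Theta\ge x/(1+x)$. ∎

***Theorem 4***: Let $M=K$, $N\to\infty$ and $b\to\infty$. If $S\le(1-\delta)S_0$ for a fixed $\delta\in(0,1)$, then every decoder has $\liminf p_{err}\ge\delta$, at every noise level.

***Proof***: Insert Lemma 5 into (10), and use $\log(N-K+1)\sim\log N$. ∎

## IV. RELATIONS TO EXISTING INFORMATION THEORETIC RESULTS

### A. Relation to Noisy JSM-2 [11], [13]

At $M=K+1$ and a fixed noise level, Theorem 1 replaces the order $K\log(N/K)$ of [11] by $\log N$, in polynomial time. For every $M\le K$, Theorem 3 shows that $S^*\to\infty$ as $R\to\infty$. This supplies a converse for the fundamental limit of [11].

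In our normalization, the sufficient condition of [13, Theorem 1] for $M\le K$ is

$$S\ge C\Big(\frac{R^2K}M+\frac{\sigma^2}M\Big)^2\log\frac N\varepsilon,\qquad\text{provided }M\ge2\log\frac N\varepsilon.$$

For $M\le K/2$, our results remove the restriction on $M$ and show that the noise term is necessary. As $M/K\to1$, they answer the question left open there: the factor $K/M$ must be replaced by $(K-M)/M$, and in the edge regime the power of $R$ changes. For instance, at $M=K-1$, $R=\sqrt K$ and $\sigma=1$, the condition above asks for order $K^2\log N$ vectors, whereas $C\log N$ suffice.

### B. Relation to Noisy MMV [8]

The comparison of JSM-2 with MMV in [11] is between two sufficient conditions. Theorem 3 gives a separation for all decoders, and for any amount of matrix reuse.

***Proposition 1***: Let $M=K+1$, and let the $S$ vectors share $S'$ independent Gaussian matrices in a fixed pattern. If $S'\le c\log(N/K)$, then $p_{err}\le1/4$ requires

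$$1+KS/\sigma^2\ge(N/K)^{cK/S'}.$$

***Proof***: Give identical signals to vectors that share a matrix. Their average measurement is a sufficient statistic, and its noise variance is at least $\sigma^2/S$. Theorem 3 then gives $S'\big(K+\log(1+KS/\sigma^2)\big)\ge2cK\log(N/K)$ for a suitable $c$. Rearranging proves the claim. ∎

At a fixed noise level, $C\log N$ matrices therefore suffice with one vector each, while $c\log(N/K)$ matrices need exponentially many vectors in $K$.

## V. CONCLUSIONS

We have determined the minimax number of measurement vectors of noisy JSM-2 up to constant factors for $K\le N^{1-\delta}$, and the sharp threshold at $M=K$. Dropping the $(K+1)$th measurement costs only a squared logarithm of the dynamic range. The full price $R^4$ is reached five measurements later.

Two questions remain. When $K=N^{1-o(1)}$ and $\Psi<C_0$, our bounds can differ by the factor $\log N/\log(N/K)$. When $\Theta+\Psi\to0$, which requires $M>K$, we attain the optimal order only by exhaustive search.

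## APPENDIX A
### PROOF OF LEMMAS 1, 2 AND 3

We use the following three facts.

***Wei's theorem [14, Theorem 1.6]*** (the Gaussian case goes back to Szarek [15]): For $1\le l\le n$, the $l$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cl/\sqrt n$ with probability at least $1-e^{-l}$.

***Wishart matrices***: Call $\mathbf W$ *of type* $(n,\nu)$ if it is the Gram matrix of $n$ independent standard Gaussian vectors in $\mathbb R^{n+\nu-1}$. For $\nu\ge1$ and a fixed unit vector $\mathbf v$, it is classical that $1/(\mathbf v^T\mathbf W^{-1}\mathbf v)\sim\chi^2_\nu$. So, for an independent standard Gaussian $\boldsymbol\xi$,

$$\boldsymbol\xi^T\mathbf W^{-1}\boldsymbol\xi\sim\chi^2_n/\chi^2_\nu, \tag{11}$$

with independent numerator and denominator.

***Rotation invariance***: The joint law of $(\mathbf F_{\mathcal A}\mathbf F_{\mathcal A}^T,\mathbf F_{\mathcal A}\mathbf x_{\mathcal A})$ is unchanged if $\mathbf x_{\mathcal A}$ is replaced by an independent uniform vector of the same norm. This norm is at most $R\sqrt k$.

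***Proof of Lemma 1***: For $Z\sim\mathcal N(0,1)$ and $|w|\le1/4$,

$$\mathbb Ee^{w(Z^2-1)}\le e^{2w^2}. \tag{12}$$

Put $t=S\gamma/2$. We may assume $Ke^{-t}\le1/2$. Fix $\mathcal B\subset\mathcal I$ of size $\ell\ge\ell_0$, and let $\mathcal A=\mathcal I\setminus\mathcal B$. Splitting $\mathbf F_{\mathcal B}$ along $\mathbf x_{\mathcal B}$ and its orthogonal complement gives

$$\sum_{j\in\mathcal B}\langle\mathbf f_j,\mathbf u\rangle^2=G^2+\chi^2_{\ell-1},$$

where the last term is independent of $(w,G)$. By (8) and (12), $\mathbb E\exp(-\sum_{j\in\mathcal B}T_j(\mathcal A))\le e^{-2t\ell}$. Hence

$$\mathbb P\Big\{\max_{j\in\mathcal B}T_j(\mathcal A)\le t\Big\}\le e^{-t\ell}.$$

The union of these events over $\mathcal B$ has probability at most $\sum_{\ell\ge1}K^\ell e^{-t\ell}\le2Ke^{-t}$.

Following Tropp and Gilbert [16], consider the pursuit whose search is restricted to $\mathcal I$. Its sets, weights and directions are independent of the columns outside $\mathcal I$. By (12), at each of its steps, each $j\notin\mathcal I$ has $T_j\ge t$ with probability at most $e^{-t}$. Outside all the events considered, the restricted and actual pursuits coincide. The total probability is at most $(2K+KN)e^{-t}\le2N^2e^{-t}$. ∎

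***Proof of Lemma 2***: We construct a direction rule in Steps 1 and 2, and magnitude rules in Steps 3 and 4.

*Step 1: The direction rule.* Fix $2\le m\le M$. Let $\mathbf U\in\mathbb R^{M\times m}$ contain orthonormal eigenvectors for the $m$ smallest eigenvalues $\lambda_1,\dots,\lambda_m$ of $\mathbf F_{\mathcal A}\mathbf F_{\mathcal A}^T$, chosen as a function of that matrix. Set $\theta=0$ if $m\le M-k$, and $\theta=C(d_++m)^2/K$ otherwise. We claim that $\mathcal E:=\{\lambda_m\le\theta\}$ has probability at least $1-e^{-m}$.

This is clear when $m\le M-k$. Otherwise, embed $\mathbf F_{\mathcal A}$ in a square Gaussian matrix of order $n=\max(M,k)$. Then $\sqrt{\lambda_m}$ is at most its $l$th smallest singular value, where $l=n-M+m\in[m,d_++m]$. If $M\ge K/2$, then $l^2/n\le2(d_++m)^2/K$. If $M<K/2$, then $l^2/n\le K\le4d^2/K$. Wei's theorem proves the claim.

Let $\tau^2=16R^2\theta$, draw a private standard Gaussian $\boldsymbol\xi\in\mathbb R^m$, and set

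$$\mathbf z=\mathbf U^T\mathbf y+\tau\boldsymbol\xi,\qquad\mathbf u=\mathbf U\mathbf z/\|\mathbf z\|,\qquad w=w_0\mathbf 1_{\mathcal E},\qquad0<w_0\le1/20.$$

Write $v=a^2+\sigma^2+\tau^2$, $p=a^2/v$ and $\boldsymbol\mu=\mathbf U^T\mathbf F_{\mathcal A}\mathbf x_{\mathcal A}/\sqrt v$. Then

$$\mathbf z=\sqrt v(\mathbf h+\boldsymbol\mu),\qquad\mathbf U^T\mathbf g=\sqrt p\,\mathbf h+\sqrt{1-p}\,\mathbf h',$$

where $\mathbf h,\mathbf h'$ are standard Gaussian and $\mathbf h,\mathbf h',\mathbf F_{\mathcal A}$ are independent. Thus $G=\sqrt p\,\zeta+\sqrt{1-p}\,Z$, with $\zeta=\langle\mathbf h,\mathbf z\rangle/\|\mathbf z\|$ and an independent $Z\sim\mathcal N(0,1)$. The vectors $\mathbf h$ and $-\boldsymbol\mu$ have the same component orthogonal to $\mathbf z$, so

$$\zeta^2\ge\|\mathbf h\|^2-\|\boldsymbol\mu\|^2.$$

By rotation invariance and Jensen's inequality, replacing $\mathbf x_{\mathcal A}$ by an independent $\mathcal N(0,R^2\mathbf I_k)$ vector can only increase $\mathbb E[e^{t\|\boldsymbol\mu\|^2}\mid\mathcal E]$. For $0\le t\le1/20$, this expectation is therefore at most $(1-t/8)^{-m/2}\le e^{tm/8}$. Also, $\mathbb Ee^{-t\|\mathbf h\|^2}\le e^{-0.95tm}$.

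Take $t=w_0p/(1+2w_0(1-p))\ge w_0p/1.1$. Integrating over $Z$ gives

$$\begin{aligned}\mathbb E[e^{-w_0(G^2-1)}\mid\mathcal E]&=\frac{e^{w_0}\,\mathbb E[e^{-t\zeta^2}\mid\mathcal E]}{\sqrt{1+2w_0(1-p)}}\\&\le e^{w_0^2+w_0p-3w_0pm/4}\le e^{w_0^2-w_0pm/4}.\end{aligned} \tag{13}$$

By Jensen's inequality and $w_0\downarrow0$, we also get

$$\mathbb E[G^2-1\mid\mathcal E]\ge pm/4. \tag{14}$$

Put $\rho(m):=m/(\ell+\sigma^2+\tau^2)$, so that $pm\ge\ell\rho(m)$. Choose $w_0=\min(1,\rho(m))/40$ and let $x=5\ell w_0^2\le m/2$. Then (13) yields

$$\mathcal M\le e^{-m}+(1-e^{-m})e^{-x}\le e^{-x/2},$$

where the last step uses $2e^{-m}\le e^{-x/2}$. The rule thus has gain $c\min(1,\rho(m))^2$.

*Step 2: The choice of $m$ when $M\ge2$.* If $\ell\ge d+2$, we may take $m=M-k=\ell-d$. Then $\tau=0$ and

$$1/\rho(m)=(\ell+\sigma^2)/(\ell-d). \tag{15}$$

For $d\le-1$, this applies at every level and is at most $1+\sigma^2/(M-K)$. For $0\le d\le4$, it is at most $3+\sigma^2$. This proves the second claim of the lemma, and settles the levels $\ell\ge d+2$ of the edge regime.

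Next let $m_*=\min\{M,\lceil2+d_++\sigma/b\rceil\}$. From (5),

$$\frac{d_+}{m_*}\le1+\Gamma,\qquad\frac{\sigma^2}{m_*}\le\Gamma,\qquad\frac{b^2d_+^2}{m_*}\le\Gamma,\qquad b^2m_*\le3b^2+\Gamma.$$

Use $m=m_*$ if $\ell\le2(d_++m_*)$, noting that $\tau^2\le Cb^2(d_++m_*)^2$. Otherwise use (15), which is then at most $2+\sigma^2/m_*$. Either way, we obtain the gain

$$c/(1+\Gamma+b^2)^2. \tag{16}$$

If $d\ge1$ or $b\le\bar\sigma$, then $b^2\le1+\Gamma$. If $d\le-1$ and $b>\bar\sigma$, then $\sigma^2/(M-K)\le\Gamma$. Hence the better of (15) and (16) gives gain $c/(1+\Psi)$ outside the edge regime.

*Step 3: The case $M=1$.* We first record two formulas. Suppose that $G\sim\mathcal N(0,1)$ and $|w|\le\bar w\le1/(4\ell)$, with $\bar w$ independent of $G$. From $e^X\le1+X+X^2e^{|X|}$,

$$\mathcal M\le1-\mathbb E[w(G^2-1)]+C\ell\,\mathbb E\bar w^2. \tag{17}$$

Next let $z=aG+Z'+\Delta$, where $Z'\sim\mathcal N(0,v-a^2)$ is independent of $G$ and $\Delta$ is constant. For $t>0$, two Gaussian integrations by parts give

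$$\mathbb E\big[(1-G^2)e^{-z^2/(2t)}\big]=\frac{a^2\sqrt t}{(t+v)^{3/2}}(1-x)e^{-x/2},\qquad x=\frac{\Delta^2}{t+v}. \tag{18}$$

For $M=1$, take $u=1$, $t=KR^2+\sigma^2$ and $w=-(\kappa/t)e^{-y^2/(2t)}$, with a small absolute $\kappa>0$. Apply (18) with $\Delta=0$ and $v=\|\mathbf x\|^2+\sigma^2\le t$. Then (17) gives $\mathcal M\le1-\ell(\kappa/3-C\kappa^2)/t^2$. As $t\le2(\Gamma+b^2)$, the gain (16) holds for $M=1$ too.

*Step 4: The edge regime with $\ell\le d+1$.* Now $\ell\le5$ and $k\ge M-1$. Regress the first row of $\mathbf F_{\mathcal A}$ on its other rows. The coefficient vector $\boldsymbol\beta$ and the squared residual norm $\Xi_0\sim\chi^2_{d+1-\ell}$ are independent, where $\chi_0^2:=0$. Set

$$\mathbf u=\frac{(1,-\boldsymbol\beta)}{\sqrt{1+\|\boldsymbol\beta\|^2}},\qquad\text{so that}\qquad\|\mathbf u^T\mathbf F_{\mathcal A}\|^2=\frac{\Xi_0}{1+\|\boldsymbol\beta\|^2}.$$

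By (11), $\|\boldsymbol\beta\|^2\sim\chi^2_{M-1}/\chi^2_{k-M+2}$. Hence

$$\mathbb E(1+\|\boldsymbol\beta\|^2)^{-1}=\frac{k-M+2}{k+1}\le\frac{25}K,$$

and $\mathcal G:=\{1+\|\boldsymbol\beta\|^2\ge K/50\}$ has probability at least $1/2$. Add a private $\chi^2_{\ell-1}$ variable to $\Xi_0$ to obtain $\Xi\sim\chi_d^2$. By rotation invariance, $\Delta:=\mathbf u^T\mathbf F_{\mathcal A}\mathbf x_{\mathcal A}$ satisfies $\mathbb E[\Delta^2\mid\boldsymbol\beta,\Xi]\le50b^2\Xi$ on $\mathcal G$.

For $0\le i\le i_*:=\lceil\log_2(b/\bar\sigma)\rceil+3$, define

$$t_i=4^i\bar\sigma^2,\qquad\mathcal G_i=\mathcal G\cap\{150b^2\Xi\le t_i\},\qquad\phi_i=\mathbf 1_{\mathcal G_i}e^{-(\mathbf u^T\mathbf y)^2/(2t_i)}.$$

Then $64b^2\le t_{i_*}\le256b^2$ and $P_i:=\mathbb P\{\mathcal G_i\}\asymp(2^i\bar\sigma/b)^d$. Put $v=a^2+\sigma^2$. From (18) and $(1-x)e^{-x/2}\ge1-3x/2$,

$$\mathbb E[(1-G^2)\phi_i]\ge\frac{P_i\,a^2\sqrt{t_i}}{2(t_i+v)^{3/2}}>0. \tag{19}$$

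Let $\phi=\sum_i\alpha_i\phi_i$ and $\bar\phi=\sum_i\alpha_i\mathbf 1_{\mathcal G_i}$, where

$$\alpha_i=\begin{cases}\bar\sigma^2\text{ for }i\le1,\text{ and }1\text{ for }i\ge2,&d=0,\\ \bar\sigma^2\big(b/(2^i\bar\sigma)\big)^d,&d=1,2,3,\\ \Psi/t_i,&d=4.\end{cases}$$

For $d=0$, we have $\bar\phi\le C\sqrt\Psi$. For $d\ge1$, the $\alpha_i$ decay geometrically, so $\bar\phi\le2\alpha_0$ and $\mathbb E\bar\phi^2\le C\sum_i\alpha_i^2P_i$. In every case,

$$\bar\phi\le C\Psi,\qquad\mathbb E\bar\phi^2\le C\Psi. \tag{20}$$

Suppose that $v\le t_{i_*}$, and let $i_0$ be the least index with $t_{i_0}\ge v$. Since $a\ge1$ and $v\le2a^2\bar\sigma^2$, we have $a^2\ge4^{i_0}/8$. If $i_0\ge2$, we also have $a^2\ge3t_{i_0}/16$. For $d\le3$, the term $i_0$ of (19) now gives $\mathbb E[(1-G^2)\phi]\ge c$. For $d=4$, the terms $i\ge i_0$ give

$$\mathbb E[(1-G^2)\phi]\ge c\Psi b^{-4}4^{i_0}(i_*+1-i_0)\ge c\Psi b^{-4}(i_*+1)\ge c.$$

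Take $w=-\kappa\phi/\Psi$ with $\kappa$ small. The variable $\bar\phi$ is independent of $G$, so (17), (19) and (20) yield

$$\mathcal M\le1-\big(c\kappa\mathbf 1\{v\le t_{i_*}\}-C\kappa^2\big)/\Psi.$$

If $M=1$, then $K\le5$ and $v\le26b^2\le t_{i_*}$, so this rule suffices.

If $M\ge2$, consider also the direction rule with $m=2$ and $w_0=\kappa/\Psi$. It has $\tau^2\le Cb^2$, so $p\ge c$ whenever $a^2+\sigma^2>t_{i_*}$. By (13), it satisfies

$$\mathcal M\le1-\big(c\kappa\mathbf 1\{a^2+\sigma^2>t_{i_*}\}-C\kappa^2\big)/\Psi.$$

Choose between the two rules by a fair coin. For a small absolute $\kappa$, we get $\mathcal M\le1-c/\Psi$. Since $\ell\le5$, the gain is at least $c/\Psi$. ∎

***Proof of Lemma 3***: Put $L=\log b$ and $s_0:=\operatorname{Var}(\log|Z|)=\pi^2/8$ for $Z\sim\mathcal N(0,1)$. Fix $0<\vartheta<\pi$ with $2\vartheta^2s_0\ge\pi^4/4-\eta$. Choose a bounded $\psi\in C^2(\mathbb R)$, with bounded first and second derivatives, that equals $2\vartheta\tan(\vartheta(t-1/2))$ on a neighborhood of $[0,1]$. On that neighborhood,

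$$\psi'-\psi^2/2=2\vartheta^2. \tag{21}$$

Let $\mathbf u$ be a unit vector orthogonal to the columns of $\mathbf F_{\mathcal A}$. Put $z=\mathbf u^T\mathbf y$ and $\hat\psi=\psi(L^{-1}\log|z|)$. Let $\tilde{\mathbf u}$ and $\mathcal E$ come from the direction rule with $m=2$. For a candidate column $\mathbf f$, define

$$V=\log|\mathbf u^T\mathbf f|-\mathbb E\log|Z|,$$

$$X_1=e^{-z^2/(2\bar\sigma^2)}\big(1-(\mathbf u^T\mathbf f)^2\big),\qquad X_2=\mathbf 1_{\mathcal E}\big((\tilde{\mathbf u}^T\mathbf f)^2-1\big),$$

with $X_2=0$ if $K=1$. The score is

$$\Lambda=\frac XL-\frac{s_0\hat\psi^2/2+\eta}{L^2},\qquad X=\hat\psi V+\kappa(X_1+X_2).$$

For an incorrect index, $\mathbf f$ is independent of everything else. Conditionally on the rest, $X$ is centered and has uniformly exponential tails. Its variance is at most $s_0\hat\psi^2+\eta$ if the constant $\kappa>0$ is small enough. Its conditional log moment generating function at $1/L$ is then at most $(s_0\hat\psi^2+\eta)/(2L^2)+O(L^{-3})$. Hence $\mathbb Ee^\Lambda\le1$ for large $L$.

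For the correct index, $\mathbf f=\pm\mathbf g$. We have $\mathbb E\Lambda^2=O(L^{-2})$, using $(\tilde{\mathbf u}^T\mathbf g)^2\le\|\mathbf U^T\mathbf g\|^2\sim\chi_2^2$. Write $z=\sqrt v\,H$, where $v=a^2+\sigma^2$ and $H\sim\mathcal N(0,1)$ has correlation $a/\sqrt v$ with $G=\mathbf u^T\mathbf g$. Taylor expansion of $\psi$ at $t_0=L^{-1}\log\sqrt v$ gives

$$L^2\mathbb E\Lambda=\psi'(t_0)\operatorname{Cov}(\log|H|,\log|G|)-\tfrac{s_0}2\psi(t_0)^2-\eta+\kappa L\,\mathbb E[X_1+X_2]+O(L^{-1}).$$

The first two terms are bounded. By (18) and (14), $\mathbb EX_1=a^2\bar\sigma(\bar\sigma^2+v)^{-3/2}$ and $\mathbb EX_2\ge0$. Let $B=(L/\bar\sigma^2)^{1/4}\to\infty$. There are three cases.

i. If $a\le B\bar\sigma$, then $L\,\mathbb EX_1\ge cB\to\infty$.

ii. If $a>b$, then $K\ge2$, and (14) gives $L\,\mathbb EX_2\ge cL\to\infty$.

iii. If $B\bar\sigma<a\le b$, the correlation tends to one uniformly, so the covariance tends to $s_0$. Also $0\le t_0\le1+o(1)$. By (21), $L^2\mathbb E\Lambda\ge2\vartheta^2s_0-\eta-o(1)$.

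The claimed bound on the mean follows in each case. ∎

## APPENDIX B
### PROOF OF LEMMAS 4 AND 5

***Efroimovich's inequality [17], [18]***: Let $\boldsymbol\omega$ have density $q^2$, where $q\in C^1$, and finite Fisher matrix $\mathbf J=4\int\nabla q\nabla q^T$. Let $\mathbf z$ be an independent standard Gaussian vector. If $\Phi$ is $C^1$ and its Jacobian $\Phi'(\mathbf z)$ is square integrable, then

$$\mathbb I(\mathbf z;\boldsymbol\omega+\Phi(\mathbf z))\le\tfrac12\log\det\big(\mathbf I+\mathbb E[\Phi'(\mathbf z)^T\mathbf J\,\Phi'(\mathbf z)]\big). \tag{22}$$

This is the determinant form of the inequality, for a Gaussian prior.

***The logarithmic Sobolev inequality [19]***: Write $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$. For $Z\sim\mathcal N(0,1)$ and locally Lipschitz $g$, we have $\operatorname{Ent}[g(Z)^2]\le2\,\mathbb E[g'(Z)^2]$.

***Lemma 6***: Let $\mathbf W$ be of type $(n,\nu)$, where $\nu\le0$ is allowed. If $r\ge0$ is an integer with $\nu+r\ge5$, then

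$$\Big\|\sum_{i>r}\lambda_i(\mathbf W)^{-1}\Big\|_{L^2}\le\frac{3n}{\nu+r}. \tag{23}$$

If $1\le\nu\le4$, then for all $x>0$,

$$\mathbb P\{\operatorname{tr}\mathbf W^{-1}>x\}\le C(n/x)^{\nu/2}. \tag{24}$$

***Proof***: Appending $r$ Gaussian coordinates gives a matrix $\mathbf W'$ of type $(n,\nu+r)$. Interlacing gives $\lambda_{i+r}(\mathbf W)\ge\lambda_i(\mathbf W')$, so the sum in (23) is at most $\operatorname{tr}\mathbf W'^{-1}$. Each diagonal entry of $\mathbf W'^{-1}$ has $L^2$ norm $((\nu+r-2)(\nu+r-4))^{-1/2}\le3/(\nu+r)$. This proves (23).

Given $\mathbf W$, the Paley–Zygmund inequality shows that $\boldsymbol\xi^T\mathbf W^{-1}\boldsymbol\xi\ge\frac12\operatorname{tr}\mathbf W^{-1}$ with probability at least $1/12$. By (11), the left side of (24) is at most $12\,\mathbb P\{\chi^2_\nu<2\chi_n^2/x\}\le C\,\mathbb E(\chi_n^2/x)^{\nu/2}\le C(n/x)^{\nu/2}$. ∎

***Lemma 7***: Let $\rho_i=1/(\sigma^2+R^2\lambda_i(\mathbf F_{\mathcal A}\mathbf F_{\mathcal A}^T))$ and $\rho=\sum_{i=1}^M\rho_i$. Some prior has

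$$\iota\le C\,\mathbb E\min\Big\{\rho^2,\ \sum_i\log(1+\rho_i)\Big\}. \tag{25}$$

***Proof***: Take $\mathbf x_{\mathcal A}=\frac{3R}4\mathbf 1+\frac R4\boldsymbol\xi$, where the entries of $\boldsymbol\xi$ are now independent with density proportional to $(1-t^2)_+^4$. Let the last value be a uniform sign $\epsilon$. These values are admissible because $R\ge2$.

Condition on $\mathbf F_{\mathcal A}$, and put

$$\boldsymbol\omega=(\boldsymbol\xi,\mathbf n/\sigma),\qquad\mathbf H=[\tfrac R4\mathbf F_{\mathcal A},\ \sigma\mathbf I],\qquad\mathbf D=\mathbf H^T(\mathbf H\mathbf H^T)^{-1},\qquad\mathbf h=\mathbf D\mathbf f.$$

Up to a known shift, $\mathbf y=\mathbf H\mathbf Y$ with $\mathbf Y=\boldsymbol\omega+\epsilon\mathbf h$. Hence

$$\mathbb I(\mathbf f;\mathbf y)\le\mathbb I(\mathbf f;\mathbf Y)=\mathbb I(\epsilon\mathbf f;\mathbf Y)-\mathbb I(\epsilon;\mathbf Y\mid\mathbf f). \tag{26}$$

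The eigenvalues of $\mathbf D^T\mathbf D$ are at most $16\rho_i$, and the Fisher matrix of $\boldsymbol\omega$ satisfies $\mathbf J\preceq C\mathbf I$. By (22),

$$\mathbb I(\epsilon\mathbf f;\mathbf Y)\le\tfrac12\log\det(\mathbf I+\mathbf D^T\mathbf J\mathbf D)\le\min\Big\{\tfrac12\mathbb E[\mathbf h^T\mathbf J\mathbf h],\ C\sum_i\log(1+\rho_i)\Big\}. \tag{27}$$

We now show that the last term of (26) cancels $\frac12\mathbb E[\mathbf h^T\mathbf J\mathbf h]$ up to fourth order. Fix $\mathbf h$, let $q^2$ be the density of $\boldsymbol\omega$, and put $q_\pm=q(\cdot\mp\mathbf h)$. Pinsker's inequality, applied to the posterior of $\epsilon$, gives

$$2\,\mathbb I(\epsilon;\mathbf Y)\ge\int\frac{(q_+^2-q_-^2)^2}{2(q_+^2+q_-^2)}=\int(q_+-q_-)^2-\int\frac{(q_+-q_-)^4}{2(q_+^2+q_-^2)}.$$

Let $\hat q$ be the unitary Fourier transform of $q$. Each factor of $q$ has two square integrable weak derivatives. So $|\hat q|^2$ is a product of symmetric probability densities with bounded fourth moments. By Plancherel's identity and $\sin^2x\ge x^2-x^4/3$,

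$$\int(q_+-q_-)^2=\int4\sin^2(\mathbf h^T\mathbf t)\,|\hat q(\mathbf t)|^2d\mathbf t\ge\mathbf h^T\mathbf J\mathbf h-C\|\mathbf h\|^4.$$

The score $\mathbf s=\nabla\log q^2(\boldsymbol\omega)$ has independent centered entries with bounded fourth moments. Therefore

$$\int\frac{(q_+-q_-)^4}{2(q_+^2+q_-^2)}\le4\int(\sqrt{q_+}-\sqrt{q_-})^4\le64\int(\mathbf h^T\nabla\sqrt q)^4=\tfrac14\mathbb E(\mathbf h^T\mathbf s)^4\le C\|\mathbf h\|^4.$$

Averaging over $\mathbf f$ and using (26) and (27), we get $\mathbb I(\mathbf f;\mathbf y)\le C\,\mathbb E\|\mathbf D\mathbf f\|^4\le C\rho^2$. Together with the second bound in (27), this proves (25) after averaging over $\mathbf F_{\mathcal A}$. ∎

***Proof of Lemma 5***: Put $L=\log b-4\log\log b$. Keep the prior of Lemma 7 on $\mathbf x_{\mathcal A}$. Let the last value be $\epsilon e^{LU}$, where $U$ has density $q_0^2$ with

$$q_0(t)=\sqrt2\sin(\pi t)\mathbf 1_{[0,1]}(t).$$

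This is the density of least Fisher information on an interval, familiar from the bounded normal mean problem [20].

Removing the noise can only increase $\iota$. Condition on $\mathbf F_{\mathcal A}$. Let $\mathbf u$ be a unit vector orthogonal to its columns, and put $G=\mathbf u^T\mathbf f$, $\mathbf W=\mathbf F_{\mathcal A}^T\mathbf F_{\mathcal A}$ and $\mathbf D=\frac4R\mathbf W^{-1}\mathbf F_{\mathcal A}^T$. Observing $\mathbf y$ is equivalent to observing

$$z=\epsilon e^{LU}G\qquad\text{and}\qquad\mathbf Y=\boldsymbol\xi+e^{LU}\mathbf D\,\epsilon\mathbf f,$$

where $\mathbf Y$ is absent if $K=1$. With $V=\log|G|$, the chain rule gives

$$\mathbb I(\mathbf f;\mathbf y)=\mathbb I(G;z)+\mathbb I(\mathbf f;\mathbf Y\mid z)\le\mathbb I(V;U+V/L)+\mathbb I(U,\epsilon\mathbf f;\mathbf Y). \tag{28}$$

Both $U$ and $V$ have log-concave densities. Each density is therefore at least a constant times $\min(F,1-F)$, where $F$ is its distribution function. By the Gaussian Mills ratio bound, we can write $U=T_0(Z_0)$ and $V=T_1(Z_1)$ with $Z_i\sim\mathcal N(0,1)$ and $0<T_i'(x)\le C(1+|x|)$.

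For the last term of (28), apply (22) to $(Z_0,\epsilon\mathbf f)$. The expected matrix is block diagonal, by the symmetry of $\mathbf f$. Put $\theta=CL^2e^{2L}/R^2$. The scalar block is at most $\theta\operatorname{tr}\mathbf W^{-1}$, and the nonzero eigenvalues of the other block are at most $\theta/\lambda_i(\mathbf W)$. Since $\log(1+x)\le\min(x,\sqrt x)$,

$$\mathbb I(U,\epsilon\mathbf f;\mathbf Y)\le2\sqrt{\theta\operatorname{tr}\mathbf W^{-1}}+\theta\sum_{i>3}\lambda_i(\mathbf W)^{-1}.$$

The matrix $\mathbf W$ is of type $(K-1,2)$. By Lemma 6, the mean of the right side is at most $C(\sqrt{\theta K}+\theta K)=O(\log^{-3}b)$.

The first term on the right of (28) has a weak signal expansion of the classical kind [21], which we verify directly. We have

$$L^2\,\mathbb I(V;U+V/L)=\int L^2\operatorname{Ent}[q_0(t-V/L)^2]\,dt.$$

By the logarithmic Sobolev inequality, the integrand is at most

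$$H_L(t):=2\,\mathbb E[q_0'(t-V/L)^2\,T_1'(Z_1)^2].$$

For $t\ne0,1$, $H_L(t)$ converges to $2q_0'(t)^2\,\mathbb E[T_1'(Z_1)^2]$. Its integral equals the integral of this limit for every $L$. In particular, the integrand tends to zero outside $[0,1]$.

For $t\in(0,1)$, put $X=q_0(t-V/L)^2$. Then $L(X-q_0(t)^2)\to-2q_0(t)q_0'(t)V$, dominated by $C|V|$. The quantity $X\log(X/\mathbb EX)-X+\mathbb EX$ has mean $\operatorname{Ent}X$. It is at most $(X-\mathbb EX)^2/\mathbb EX$ and is asymptotic to half of this. So the integrand tends to $2q_0'(t)^2\operatorname{Var}V$. Generalized dominated convergence yields

$$L^2\,\mathbb I(V;U+V/L)\to2\cdot\frac{\pi^2}8\int_0^1q_0'(t)^2dt=\frac{\pi^4}4.$$

Since $L\sim\log b$, the lemma follows. ∎

***Proof of Lemma 4***: The matrix $\mathbf F_{\mathcal A}\mathbf F_{\mathcal A}^T$ is of type $(M,d)$, and $\rho_i\le\sigma^{-2}$. We apply (23) with $r=0$ and with $r=(M-K)_++5+\lceil\sigma/b\rceil$. Together with the trivial bound, this gives

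$$\|\rho\|_{L^2}\le\frac M{\sigma^2},\qquad\qquad\|\rho\|_{L^2}\le\frac{3M}{R^2d}\quad\text{if }d\ge5, \tag{29}$$

$$\|\rho\|_{L^2}\le\frac{(M-K)_++6}{\sigma^2}+\frac7{b\sigma}\quad\text{if }M\le2K. \tag{30}$$

*Outside the edge regime.* By Lemma 7, it suffices to show $\|\rho\|_{L^2}\le C/\sqrt\Psi$.

i. If $M>2K$, (29) gives $\|\rho\|_{L^2}\le2(M-K)/\sigma^2$. If $K<M\le2K$, (29) and (30) give $\|\rho\|_{L^2}\le C((M-K)/\sigma^2+1/\Gamma)$.

ii. If $d\ge0$ and $b\le\sigma$, (30) is at most $13/(b\sigma)$. With (29), this gives $\|\rho\|_{L^2}\le C/\Gamma$. For $d\le4$, we use here that $R^2d/M\le20b^2\le20b\sigma$.

iii. If $d\ge5$ and $b>\sigma$, then $b\sigma\le R^2d/M$, and (29) gives $\|\rho\|_{L^2}\le C/\Gamma$.

iv. If $0\le d\le4$ and $\sigma<b\le\bar\sigma$, then $b\le1$ and $\Gamma\le22$. A large $C_0$ excludes this case.

*The edge regime with $d=0$.* Lemma 7 and (30) give $\iota\le C/\sigma^4$. For large $b$, Lemma 5 gives a prior with $\iota\le C/\log^2b$. When $\Psi\ge C_0$, one of these priors has $\iota\le C/\Psi$.

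*The edge regime with $1\le d\le4$.* Put $\rho'=\sum_{i>4}\rho_i$. By (23), $\mathbb E\rho'^2\le b^{-4}\le1/\Psi$. Use the first entry of the minimum in (25) when $\rho_1\le1$, and the second otherwise. This gives

$$\iota\le C\,\mathbb E\log(1+\rho_1^2)+C\,\mathbb E\rho'^2.$$

By (24), $\mathbb P\{\rho_1>x\}\le C(b^2x)^{-d/2}$. Also $\rho_1\le\sigma^{-2}$. Hence

$$\mathbb E\log(1+\rho_1^2)\le C\int_0^{\sigma^{-2}}\frac x{1+x^2}\min\{1,(b^2x)^{-d/2}\}\,dx.$$

The integral is at most $C\bar\sigma^{d-4}b^{-d}$ for $d\le3$, and at most $Cb^{-4}\log(eb/\bar\sigma)$ for $d=4$. Both bounds equal $C/\Psi$. ∎
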